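# Model Averaging of Marginal Regressions Recovers the True Dynamic Covariance Matrix under a Gaussian Factor Structure with Heterogeneous Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model averaging marginal regression (MAMAR) replaces a multivariate regression by an affine combination of univariate ones. Its existing theory gives convergence to a proxy whose distance from the truth is unknown. We show that this distance vanishes as the number of conditioning variables grows, under three conditions: the variables are monotone transforms of a Gaussian approximate factor model, they predict the response only through the factors, and their loadings accumulate on a set of positive measure. One scalar weight per variable then recovers every square-integrable function of the factors, including all interactions. For polynomial functions we find the necessary and sufficient condition on the loadings. When the loadings fill a ball, we bound the error from both sides for each function. We also construct a MAMAR estimator which, under moment, smoothness, sparsity and mixing conditions, converges in operator norm to the true conditional covariance matrix at an independent draw of the conditioning variables. Both dimensions may grow exponentially. With two or more factors, weights shared by all matrix entries can fail. For non-Gaussian factors we prove a generic version of the recovery theorem for bounded functions.

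*Keywords*: approximate factor model, dynamic covariance matrix, Hermite expansion, MAMAR, model averaging.

## 1 Introduction

Dynamic portfolio choice requires the covariance matrix of many returns given many forecasting variables. For returns $X_{t+1}\in\mathbb R^d$ and conditioning variables $U_t\in\mathbb R^p$, this is the matrix $\Sigma_0(u)$ with entries

$$\sigma^0_{ij}(u)=\mathsf E(X_{t+1,i}X_{t+1,j}\mid U_t=u)-\mathsf E(X_{t+1,i}\mid U_t=u)\,\mathsf E(X_{t+1,j}\mid U_t=u).\tag{1.1}$$

Chen and Leng (2016) treat $p=1$ by smoothing and thresholding. Yu *et al* (2025) use random forests for a fixed number of independent covariates. Kim and Zhang (2024) allow large $p$ when $\Sigma_0(u)$ is linear in $u$ with sparse coefficients.

Chen, Li and Linton (2017), henceforth CLL, impose no functional form. For each response $Y=X_{t+1,i}$ or $Y=X_{t+1,i}X_{t+1,j}$ they use the MAMAR approximation of Li, Linton and Lu (2015),

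$$\mathsf E(Y\mid U_t)\approx b_0+\sum_{k=1}^p b_k\,\mathsf E(Y\mid U_{tk}),\tag{1.2}$$

with least squares weights chosen separately for each $Y$. Substitution in (1.1) gives a proxy $\Sigma_A^\star(u)=[\sigma^\star_{ij}(u)]$, which they estimate consistently for fixed $p$. Their bound for $\Sigma_0$ itself assumes that the proxy is close to it. To our knowledge, the rest of the MAMAR literature (Chen *et al*, 2016, 2018) also leaves this gap uncontrolled. The gap could well be large. The right side of (1.2) is additive, and the shape of each summand is fixed before the weights are chosen.

This paper shows that the gap closes when many conditioning variables share a few factors. We assume a Gaussian copula factor model in which the variables predict returns only through the factors. The results are as follows.

1. If the loadings accumulate on a set of positive measure, (1.2) becomes exact as $p\to\infty$ for every square-integrable response. It recovers all polynomials of the factors if and only if no nonzero polynomial is square-summable along the loadings (Theorem 1).
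2. If the loadings fill a ball, the error is bounded above and below in terms of the Hermite tail of the target. The lower bound applies to every additive approximation (Theorem 2).
3. With further moment, smoothness, sparsity and mixing conditions, a MAMAR estimator converges to $\Sigma_0$ in operator norm at an independent draw of $U_t$. Both $d$ and $p$ may be exponentially large, and the weights need not be sparse (Theorem 3).
4. With two or more factors, CLL's use of different weights for different entries is essential (Theorem 4).

We also treat polynomial targets with a growing number of factors and uniform loadings (Theorem 5). For bounded targets and loadings that fill a neighbourhood of zero, we treat almost every exponential tilt of a light-tailed factor law (Theorem 6).

The main idea is an identity. Let $g$ be the target and $h$ a possible residual. The covariance of $h$ with the marginal regression of $g$ on a variable with loading $\lambda$ equals $\sum_jH_j(\lambda)G_j(\lambda)$, where $H_j$ and $G_j$ are homogeneous polynomials of degree $j$ encoding the Hermite components of $h$ and $g$. If this vanishes for enough loadings, every product $H_jG_j$ vanishes. A product of nonzero polynomials is nonzero, so $h$ and $g$ share no Hermite degree and are orthogonal. Bombieri's inequality for products of polynomials makes the argument quantitative.

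For linear targets it is well known that forecasts combining many predictors can recover factor information (De Mol, Giannone and Reichlin, 2008; Kelly and Pruitt, 2015). Linear aggregation of conditional means is also known to be efficient in jointly Gaussian models (Satopää and Ungar, 2015). For nonlinear targets, the closest classical results concern sums of ridge functions (Vostrecov and Kreines, 1961; Donoho and Johnstone, 1989; Pinkus, 2015). We borrow their use of homogeneous polynomials and Hermite expansions. There each summand is a free function, whereas here only its scale is free, and the criterion for exactness is different. Fan and Gu (2024) first estimate the factors and then fit a multivariate regression. With strong factors such methods can converge much faster than any additive forecast. Our question is what MAMAR itself estimates.

Section 2 describes the model and the estimator, and Section 3 states the main theorems. Section 4 studies common weights and more general factors. Section 5 concludes, and the appendices contain the proofs. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of random variables, and $\|\cdot\|_O$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Positive constants $c,C$ may change between occurrences.

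## 2 Estimation methodology

### 2.1 Optimal weights under a factor structure

Let $F_t\in\mathbb R^r$ be latent factors and suppose that

$$U_{tk}=\psi_k(Z_{tk}),\qquad Z_{tk}=\lambda_k^\top F_t+(1-|\lambda_k|^2)^{1/2}e_{tk},\qquad 1\le k\le p.\tag{2.1}$$

The links $\psi_k$ and loadings $\lambda_k$ are unknown. We drop time indices when possible. For a response $Y$ put $g=g(F)=\mathsf E(Y\mid F)$, and write $g_i$ and $g_{ij}$ when $Y$ is $X_i$ and $X_iX_j$. Under Assumption 1 below, the marginal regressions are $m_k=\mathsf E(Y\mid U_k)=\mathsf E(g\mid Z_k)$. The optimal weights in (1.2) attain

$$\mathcal E_p(g)=\min_{b_0,\dots,b_p}\Big\|g-b_0-\sum_{k=1}^pb_km_k\Big\|.$$

If $g^\star$ is the resulting approximation, then

$$\mathcal E_p(g)^2=\|g-\mathsf E(Y\mid U)\|^2+\|\mathsf E(Y\mid U)-g^\star\|^2 .$$

Thus $\mathcal E_p(g)$ bounds the error in (1.2), and the Cauchy–Schwarz inequality gives

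$$\mathsf E\big|\sigma^\star_{ij}(U)-\sigma^0_{ij}(U)\big|\le\mathcal E_p(g_{ij})+\|g_i\|\,\mathcal E_p(g_j)+\|g_j\|\,\mathcal E_p(g_i).\tag{2.2}$$

For comparison, let $\mathcal A_p(g)$ be the $L^2$ distance from $g$ to the set of all additive functions $\sum_ka_k(U_k)$. Let $T_J(g)$ be its distance to the polynomials in $F$ of degree at most $J$. In particular, $T_0(g)$ is its standard deviation.

### 2.2 Semiparametric shrinkage estimation

We observe $(U_t,X_{t+1})$, $1\le t\le n$. The tuning parameters $K,M,W,\nu$ are specified in Section 3.1. For each response we proceed in two stages.

STAGE 1. Divide the range of $U_k$ into $K$ bins at its empirical quantiles of orders $1/K,\dots,(K-1)/K$. Let $\widehat m_k$ be the sample mean of $Y$ in each bin, clipped to $[-M,M]$, and zero in an empty bin.

STAGE 2. Fit $\widehat g(u)=\widehat b_0+\sum_k\widehat b_k\widehat m_k(u_k)$ by least squares subject to

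$$|b_0|\le2MW,\qquad|b|_1\le W,\qquad|b|\le W\nu^{-1/2},\qquad b=(b_1,\dots,b_p).\tag{2.3}$$

The last constraint spreads the weight over many variables, which averages out their idiosyncratic errors. No factors are estimated. Finally put

$$\widehat\sigma_{ij}=\widehat g_{ij}-\widehat g_i\widehat g_j,\qquad\widetilde\Sigma(u)=\big[s_\rho(\widehat\sigma_{ij}(u))\big]_{d\times d},$$

where $s_\rho(z)=0$ for $|z|\le\rho$ and $|s_\rho(z)-z|\le\rho$ for all $z$ (Rothman, Levina and Zhu, 2009).

## 3 Large sample theory

### 3.1 Technical assumptions

The constants below do not depend on $n,d,p$. The number of factors $r$ is fixed except in Theorem 5.

**ASSUMPTION 1.** (i) $F_t\sim\mathsf N(0,I_r)$.

(ii) The vector $e_t$ is Gaussian with standard normal coordinates and is independent of $(F_t,X_{t+1})$. Its correlation matrix has eigenvalues in $[1/\kappa,\kappa]$.

(iii) Each $\psi_k$ is strictly increasing, and $|\lambda_k|\le\bar\lambda<1$.

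**ASSUMPTION 2.** There are a closed ball $B\subset\{|\lambda|\le\bar\lambda\}$ of radius $\beta>0$ and a number $N=N(p)\ge3$ with the following property. For every $\mu\in B$ and $(\log N)^{-3}\le\delta\le1$, at least $N\delta^r$ of the loadings lie in $B$ within distance $\delta$ of $\mu$.

**ASSUMPTION 3.** (i) The process $(U_t,X_{t+1})$ is strictly stationary and $\alpha$-mixing, with $\alpha(k)\le e^{-2c_\alpha k}$ for some $c_\alpha>0$.

(ii) For all $i$, $\mathsf E\exp(s_0X_i^2)\le c_X$ and $\mathsf E(X_i^2\mid F)\le M$, where $s_0>0$ and $M\ge1$.

(iii) All $g_i$ and $g_{ij}$ satisfy $T_J(g)\le\varphi(J)$ for $J\ge1$. Either (a) $\varphi(J)=CJ^{-s}$ with $s>r/4$, or (b) $\varphi(J)=Ce^{-cJ}$.

**ASSUMPTION 4.** $\nu\le\min(n,N)$, $\log(dpn)\le\nu^{1/4}$, $K=\lceil\nu^{1/16}\rceil$ and $W=\nu^{1/50}$.

Assumption 1 allows cross-sectionally dependent errors and, through the links, compactly supported variables. In Assumption 2, $N$ is the effective number of informative variables. If the loadings are i.i.d. with a density bounded below on $B$, Chernoff's bound on a net shows that one may take $N\asymp p$, almost surely for all large $p$. However, $N$ may be much smaller than $p$, so the factors need not be pervasive. Assumption 3(iii) holds for Gaussian Sobolev functions of order $2s$ in case (a) and is an analyticity condition in case (b). It does not restrict interactions. When $N\ge n$, Assumption 4 allows $d$ and $p$ of order $\exp(n^\zeta)$ for any $\zeta<1/4$. Its exponents are not optimised.

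### 3.2 Asymptotic properties

A limit point of a sequence means the limit of a subsequence.

**THEOREM 1.** *Suppose that Assumption 1 holds for every $p$, with a single sequence $\lambda_1,\lambda_2,\dots$.*

*(i) If the set of limit points of the loadings has positive Lebesgue measure, then $\mathcal E_p(g)\to0$ for every $g\in L^2$. Hence, whenever $X_i$ and $X_j$ have finite fourth moments,*

$$\mathsf E\big|\sigma_{ij}^\star(U)-\sigma_{ij}^0(U)\big|\to0\quad\text{as }p\to\infty.$$

*(ii) We have $\mathcal E_p(g)\to0$ for every polynomial $g$ if and only if*

$$\sum_{k=1}^\infty Q(\lambda_k)^2=\infty\quad\text{for every nonzero real polynomial }Q.\tag{3.1}$$

For linear forms $Q$, (3.1) is the familiar requirement that every direction in the factor space receives unbounded total loading. MAMAR needs the same for all polynomials. The condition fails, for example, if all $|\lambda_k|$ are equal. This obstruction is specific to MAMAR: loadings that are dense in a sphere centred at zero still give $\mathcal A_p(g)\to0$ for every $g$ (Remark A.1).

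**THEOREM 2.** *Suppose that Assumptions 1 and 2 hold. There are positive constants $A,c,C,N_0$, depending only on $r,\kappa,\bar\lambda,B$, such that for $N\ge N_0$, every $g\in L^2$ and every integer $J\ge1$,*

$$2^{-1/2}\,T_{C\log p}(g)\le\mathcal A_p(g)\le\mathcal E_p(g)\le T_{c\log N}(g)+CN^{-c}\,T_0(g),\tag{3.2}$$

$$c\,p^{-1/2}T_0(g)\le\|g-\mathsf E(g\mid U)\|\le\mathcal E_p(g)\le A^J\big\{T_J(g)+N^{-1/2}T_0(g)\big\}.\tag{3.3}$$

*The lower bounds need only Assumption 1 and $p\ge2$.*

Suppose that $N\asymp p$. By (3.2), $\mathcal E_p(g)=O((\log p)^{-s})$ if and only if $T_J(g)=O(J^{-s})$. Likewise, $\mathcal E_p(g)$ decays at least as fast as some negative power of $p$ if and only if $T_J(g)$ decays geometrically. The same equivalences hold for $\mathcal A_p(g)$. On these scales, $p$ free functions do no better than $p$ scalar weights.

By (3.3), every nonconstant polynomial has $\mathcal E_p(g)\asymp p^{-1/2}$, which is the order attained by the best of all functions of $U$. For a log-linear volatility $g=\exp(\theta^\top F)$ with $\theta\ne0$, the tail $T_J(g)$ decays faster than geometrically. A choice $J=o(\log p)$ then gives $\mathcal E_p(g)=p^{-1/2+o(1)}$.

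These results bear on the two devices that CLL suggest for large $p$, variable selection and factor extraction. Keeping a bounded number of variables leaves a fixed error, by (3.3). Applying MAMAR to the factors themselves loses $F_1F_2$, whose marginal regressions are zero.

**THEOREM 3.** *Suppose that Assumptions 1–4 hold and $n\to\infty$. Let $U$ be distributed as $U_t$ and independent of the sample. Put $\delta_n=(\log\nu)^{-(s-r/4)}$ in case (a), and $\delta_n=\nu^{-c}$ for a sufficiently small $c>0$ in case (b).*

*(i) We have $\max_{i,j}|\widehat\sigma_{ij}(U)-\sigma^0_{ij}(U)|=O_P(\delta_n)$.*

*(ii) Suppose also that $\max_i\sum_j|\sigma_{ij}^0(U)|^q\le c_d$ almost surely for some $0\le q<1$, with $0^0=0$, and that $\rho/\delta_n\to\infty$. Then*

$$\big\|\widetilde\Sigma(U)-\Sigma_0(U)\big\|_O=O_P(c_d\rho^{1-q}).$$

*If moreover $c_d\rho^{1-q}\to0$ and the eigenvalues of $\Sigma_0(U)$ are bounded away from zero, the same rate holds for the inverses.*

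No condition is placed on the proxy $\Sigma_A^\star$, and the limit is the true matrix.

## 4 Common weights and more general factors

### 4.1 The role of entry-specific weights

A simpler form of model averaging gives one weight to each whole marginal covariance matrix. The next result shows that this cannot replace the construction of CLL.

**THEOREM 4.** *Suppose that Assumption 1 holds with $r\ge2$. Let $d=2$, $\mathsf E(X\mid F)=0$ and $\mathsf{Cov}(X\mid F)=I_2+ff^\top$, where $f=(F_1,F_2)^\top$. For all $p$, all loadings, every constant matrix $A_0$ and all scalars $b_k$,*

$$\mathsf E\Big\|\mathsf{Cov}(X\mid F)-A_0-\sum_{k=1}^pb_k\mathsf{Cov}(X\mid U_k)\Big\|_F^2\ge\frac23 .$$

Under Assumption 2, in contrast, (3.3) puts both $\Sigma_A^\star(U)$ and $\Sigma_0(U)$ within $O(N^{-1/2})$ of this matrix in $L^2$.

### 4.2 A diverging number of factors

For interactions of bounded order, polynomially many variables in $r$ suffice.

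**THEOREM 5.** *Let the loadings be i.i.d. uniform on $\{|\lambda|\le\bar\lambda\}$, and let Assumption 1 hold conditionally on them. For all $r,p,J\ge1$ and every polynomial $g$ of degree at most $J$,*

$$\mathsf E\,\mathcal E_p(g)^2\le(1+\kappa)(Cr^3)^{2J}\,T_0(g)^2/p,$$

*where the expectation is over the loadings and $C$ depends only on $\bar\lambda$.*

### 4.3 Non-Gaussian factors

**THEOREM 6.** *Suppose that Assumptions 1(ii)–(iii) hold for a single sequence of loadings whose limit points include a neighbourhood of zero. Let $F$ have any law $\Pi$ with an everywhere finite moment generating function. For bounded $g$ put $\Gamma(t)=\mathsf E[ge^{t^\top F}]/\mathsf Ee^{t^\top F}$.*

*(i) If none of the derivative tensors $\nabla^j\Gamma(0)$, $j\ge1$, is zero, then $\mathcal E_p(g)\to0$.*

*(ii) For every bounded $g$ and Lebesgue-almost every $t\in\mathbb R^r$, $\mathcal E_p(g)\to0$ when the factor law is proportional to $e^{t^\top x}\Pi(dx)$.*

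## 5 Conclusion and extension

Under a Gaussian factor structure with sufficiently varied loadings, the MAMAR proxy converges to the true conditional covariance matrix. Its accuracy is governed by polynomial approximation of the conditional moments, and with several factors it relies on entry-specific weights.

Some questions remain open. We do not know whether the exceptional tilts in Theorem 6 can be removed. All our results require Gaussian idiosyncratic errors that carry no information on returns. Theorem 3 concerns an independent draw of $U$, is not uniform in $u$, and is not claimed to be minimax optimal.

## Appendix A: Proofs of the main limit theorems

We first state five lemmas, which are proved in Appendix B. For $|\lambda|\le1$ let $Z_\lambda=\lambda^\top F+(1-|\lambda|^2)^{1/2}e$, where $e\sim\mathsf N(0,1)$ is independent of $F$. Put $m_\lambda=\mathsf E(g\mid Z_\lambda)$ and $P_\lambda g=\mathsf E(m_\lambda\mid F)$. Each $P_\lambda$ is a linear contraction, and we write $P_k=P_{\lambda_k}$.

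Constants are absorbed by the intercept, so in approximation arguments we take $g$ and $h\in L^2(F)$ to be centred. Define

$$\Phi(\lambda)=\langle h,m_\lambda\rangle=\langle h,P_\lambda g\rangle .$$

**LEMMA 1.** *Suppose that Assumptions 1(ii)–(iii) hold. For $a_k=a_k(Z_k)\in L^2$ put $\xi_k=a_k-\mathsf E(a_k\mid F)$. Then*

$$\Big\|g-\sum_kb_ka_k\Big\|^2=\Big\|g-\sum_kb_k\mathsf E(a_k\mid F)\Big\|^2+\Big\|\sum_kb_k\xi_k\Big\|^2,$$

*and the last term lies between $\kappa^{-1}\sum_kb_k^2\|\xi_k\|^2$ and $\kappa\sum_kb_k^2\|\xi_k\|^2$. In particular,*

$$\Big\|g-\sum_kb_km_k\Big\|^2\le\Big\|g-\sum_kb_kP_kg\Big\|^2+\kappa|b|^2\|g\|^2.\tag{A.1}$$

**LEMMA 2.** *In Lemma 1, let $a_1,a_2,\dots$ be centred with bounded variances. Suppose that every centred $h\in L^2(F)$ with $\sum_k\langle h,a_k\rangle^2<\infty$ is orthogonal to $g$. Then the distance from $g$ to the span of $a_1,\dots,a_p$ tends to zero.*

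Let $\eta_j$ be the orthonormal Hermite polynomials, and let $g^{(j)}$ be the component of $g$ of Hermite degree $j$. A *form* is a homogeneous polynomial. The Bombieri norm of a form $R=\sum_{|\alpha|=j}c_\alpha\lambda^\alpha$ is given by $[R]^2=\sum_\alpha c_\alpha^2\,\alpha!/j!$. It equals the Frobenius norm of the associated symmetric tensor.

**LEMMA 3.** *Let $F\sim\mathsf N(0,I_r)$, $G_j(\lambda)=\langle g,\eta_j(Z_\lambda)\rangle$ and $H_j(\lambda)=\langle h,\eta_j(Z_\lambda)\rangle$.*

*(i) $\mathsf E\{\eta_j(Z_\lambda)\mid F\}$ has pure Hermite degree $j$ and norm $|\lambda|^j$.*

*(ii) The map $g^{(j)}\mapsto G_j$ is a linear bijection onto the forms of degree $j$. It satisfies $[G_j]=\|g^{(j)}\|$ and $|G_j(z)|\le\|g^{(j)}\||z|^j$ for $z\in\mathbb C^r$.*

*(iii) We have $m_\lambda=\sum_jG_j(\lambda)\eta_j(Z_\lambda)$ and*

$$\Phi(\lambda)=\sum_{j\ge1}H_j(\lambda)G_j(\lambda).\tag{A.2}$$

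*This series is holomorphic in the unit ball of $\mathbb C^r$.*

*(iv) Every polynomial $f$ of degree at most $L$, where $L\ge1$, satisfies $|f(x)|\le CL^{r/4}e^{|x|^2/4}\|f\|$.*

**LEMMA 4.** *Let $F\sim\mathsf N(0,I_r)$ and let $B$ be the ball in Assumption 2. There is $A_1\ge e$ such that, for $\|h\|\le1$ and every integer $J\ge1$,*

$$|\langle h,g\rangle|\le T_J(g)+e^{-J}\|g\|+A_1^J\sup_B|\Phi| .$$

*If $g$ is a polynomial of degree at most $J$, the first two terms on the right can be omitted.*

**LEMMA 5.** *Under Assumptions 1–4, with probability tending to one and simultaneously for all responses,*

$$\|\widehat g-g\|^2\le\min\Big\|g-b_0-\sum_kb_km_k\Big\|^2+C\nu^{-1/60}.$$

*Here $g$ is not centred, the minimum is over (2.3), and the norm is computed with the sample held fixed.*

The following proposition supplies weights of controlled size.

**PROPOSITION 1.** *Under Assumptions 1 and 2 there are $A\ge e$ and $N_0$ such that the following holds for $N\ge N_0$ and integers $1\le J\le\log N$. The distance from a centred $g$ to*

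$$\mathcal K=\Big\{\sum_kb_kP_kg:\ |b|_1\le A^J,\ |b|\le A^JN^{-1/2}\Big\}$$

*is at most $T_J(g)+2e^{-J}\|g\|$. It is zero if $g$ is a polynomial of degree at most $J$.*

**PROOF OF PROPOSITION 1.** Since $\mathcal K$ is compact and convex, the distance equals

$$\sup_{\|h\|\le1}\Big\{\langle h,g\rangle-\max_{v\in\mathcal K}\langle h,v\rangle\Big\}.\tag{A.3}$$

Fix $h$. Take $L=C_1J$, with a fixed positive integer $C_1$ such that $3A_1^J\bar\lambda^{2L}\le e^{-J}$. Put $Q=\sum_{j\le L}H_jG_j$. By Lemma 3,

$$\zeta:=\sup_B|\Phi-Q|\le\bar\lambda^{2L}\|g\|,$$

and $\zeta=0$ in the polynomial case.

Markov's inequality on a ball (Kellogg, 1928) gives $|\nabla Q|\le(2L)^2\beta^{-1}\sup_B|Q|$ on $B$. Let $\mu$ maximise $|Q|$ on $B$ and put $\delta=\beta/(8L^2)$. For large $N$ we have $\delta\ge(\log N)^{-3}$. Thus the set $S=\{k:\lambda_k\in B,\ |\lambda_k-\mu|\le\delta\}$ has at least $N\delta^r$ elements. For $k\in S$, $|Q(\lambda_k)|\ge\frac12\sup_B|Q|$, and therefore

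$$\sup_B|\Phi|\le2|\Phi(\lambda_k)|+3\zeta .$$

Set $b_k=2A_1^J\,\mathrm{sign}(\Phi(\lambda_k))/\#S$ on $S$ and $b_k=0$ elsewhere. Then $|b|_1\le2A_1^J$ and $|b|\le2A_1^J(N\delta^r)^{-1/2}$. As $\delta^{-1}$ is polynomial in $J$, these weights are admissible for a fixed large $A$. They satisfy

$$\Big\langle h,\sum_kb_kP_kg\Big\rangle\ge A_1^J\Big(\sup_B|\Phi|-3\zeta\Big).$$

Lemma 4 and (A.3) give both claims. □

**PROOF OF THEOREM 1.** We apply Lemma 2 with $a_k=m_k$. Suppose that $\sum_k\Phi(\lambda_k)^2<\infty$. In (i), the analytic function $\Phi$ vanishes at every limit point, hence on a set of positive measure, hence identically. If $g$ is a polynomial then so is $\Phi$, and (3.1) again forces $\Phi\equiv0$.

By (A.2), $H_jG_j$ is the Taylor term of $\Phi$ of degree $2j$, so it is the zero polynomial. For every $j$, therefore, $H_j=0$ or $G_j=0$. It follows that $\langle h,g\rangle=\sum_j\langle h^{(j)},g^{(j)}\rangle=0$. With (2.2), this proves (i) and the sufficiency in (ii).

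For necessity, suppose that $Q\ne0$ and $\sum_kQ(\lambda_k)^2<\infty$. Divide $Q(\lambda)Q(-\lambda)$ by the highest power of $1-|\lambda|^2$ that divides it. The quotient $R$ is a nonzero even polynomial, and $\sum_kR(\lambda_k)^2<\infty$ because $|\lambda_k|\le\bar\lambda$. A polynomial vanishing on the unit sphere is divisible by $1-|\lambda|^2$. Hence $R(\theta)\ne0$ for some unit vector $\theta$.

Write $R=\sum_{i=0}^lR_{2i}$, where $R_{2i}$ is a form of degree $2i$, and put $D=l+1$. Define polynomials $g$ and $h$ by

$$g=\sum_{i=0}^l\eta_{D+i}(\theta^\top F),\qquad H_{D+i}(\lambda)=R_{2i}(\lambda)(\theta^\top\lambda)^{D-i}\quad(0\le i\le l),$$

with all other $H_j$ zero. Then $G_{D+i}(\lambda)=(\theta^\top\lambda)^{D+i}$, so

$$\Phi(\lambda)=(\theta^\top\lambda)^{2D}R(\lambda),\qquad\langle h,g\rangle=\sum_iH_{D+i}(\theta)=R(\theta).$$

By Lemma 3,

$$\|m_k-P_kg\|^2=\sum_jG_j(\lambda_k)^2(1-|\lambda_k|^{2j})\ge(1-\bar\lambda^2)(\theta^\top\lambda_k)^{2D}.$$

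For the optimal weights, Lemma 1 thus gives $\sum_kb_k^2(\theta^\top\lambda_k)^{2D}\le C\mathcal E_p(g)^2$. Consequently

$$|R(\theta)|\le\|h\|\,\mathcal E_p(g)+\sum_k|b_k\Phi(\lambda_k)|\le\Big\{\|h\|+C\Big(\sum_kR(\lambda_k)^2\Big)^{1/2}\Big\}\mathcal E_p(g).$$

Hence $\mathcal E_p(g)$ is bounded away from zero. □

**REMARK A.1.** Suppose that every point of a sphere of positive radius centred at zero is a limit point of the loadings. A form vanishing on that sphere is zero. Lemma 2 with $a_k=\eta_j(Z_k)$ then gives $\mathcal A_p(g^{(j)})\to0$ for each $j$, and so $\mathcal A_p(g)\to0$.

**PROOF OF THEOREM 2.** Proposition 1 and (A.1) give

$$\mathcal E_p(g)\le T_J(g)+\big(2e^{-J}+\kappa^{1/2}A^JN^{-1/2}\big)\|g\|.$$

The choice $J=\lceil\log N/(4\log A)\rceil$ proves the upper bound in (3.2).

For (3.3) with $J\le\log N$, take the weights that Proposition 1 provides for the polynomial $\sum_{j\le J}g^{(j)}$. Since the $P_k$ are linear contractions, $\|g-\sum_kb_kP_kg\|\le(1+A^J)T_J(g)$. Now apply (A.1) and enlarge $A$. For $J>\log N$ the bound is trivial, since $A^JN^{-1/2}\ge1$.

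We turn to the lower bounds. Put $\underline\kappa=(1-\bar\lambda^2)/\kappa$. Both $\Psi=\mathsf{Cov}(Z\mid F)$ and the correlation matrix of $Z$ have eigenvalues at least $\underline\kappa$. By Schur's theorem, so do all Hadamard powers of the latter. The component of degree $j\ge1$ of an additive function has the form $a^{(j)}=\sum_kv_k\eta_j(Z_k)$. Hence

$$\|g^{(j)}-a^{(j)}\|^2\ge\|g^{(j)}\|^2-2|v|\,p^{1/2}\bar\lambda^j\|g^{(j)}\|+\underline\kappa|v|^2\ge(1-p\bar\lambda^{2j}/\underline\kappa)\|g^{(j)}\|^2 .$$

Different degrees are orthogonal, and summing over $j>C\log p$ completes (3.2).

Let $\Lambda$ be the $p\times r$ loading matrix. Then $\mathsf{Cov}(F\mid Z)=(I_r+\Lambda^\top\Psi^{-1}\Lambda)^{-1}$ has eigenvalues at least $\epsilon_p=(1+p/\underline\kappa)^{-1}$. For jointly Gaussian vectors, the maximal correlation equals the largest canonical correlation (Janson, 1997, Chapter 10). Thus $\|\mathsf E(g\mid Z)\|^2\le(1-\epsilon_p)\|g\|^2$, which completes (3.3). □

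**PROOF OF THEOREM 3.** Fix a sample in the event of Lemma 5. Expectations below refer to the independent draw. Apply Proposition 1 to $g-\mathsf Eg$ with $J=\lfloor\log W/\log A\rfloor\asymp\log\nu$, and take $b_0=(1-\sum_kb_k)\mathsf Eg$. Since $|g|\le M$, these weights satisfy (2.3). By (A.1) and Lemma 5, for all responses,

$$\|\widehat g-g\|\le\varepsilon:=\varphi(J)+C\nu^{-c}.$$

Put $\bar g=\mathsf E(\widehat g\mid F)$ and $f=\bar g-g$. Then $\|f\|\le\varepsilon$. Lemma 3(i) and (2.3) give $T_L(f)\le\varphi(L)+MW\bar\lambda^L$. Choose an integer $L_0\asymp\log\nu$ with $W\bar\lambda^{L_0}\le1/\nu$. Apply Lemma 3(iv) to the part of $f$ of degree at most $L_0$ and to the blocks of degrees $(2^iL_0,2^{i+1}L_0]$. Almost surely, for all responses,

$$|f(F)|\le Ce^{|F|^2/4}\Big\{L_0^{r/4}\varepsilon+\sum_{i\ge0}(2^iL_0)^{r/4}T_{2^iL_0}(f)\Big\}\le Ce^{|F|^2/4}\delta_n.\tag{A.4}$$

Theorem 1(i) of Chen, Dafnis and Paouris (2015) states that, for Gaussian $e$ with unit variances and $\mathsf{Cov}(e)\preceq\kappa I$, and for nonnegative $f_k$,

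$$\mathsf E\prod_kf_k(e_k)\le\prod_k\{\mathsf Ef_k(e_k)^\kappa\}^{1/\kappa}.$$

Combined with Hoeffding's lemma, it yields

$$\mathsf E\big[e^{t(\widehat g-\bar g)}\mid F\big]\le\exp\big(\kappa t^2M^2|\widehat b|^2/2\big),\qquad t\in\mathbb R .$$

There are at most $2d^2$ responses. The maximum of $|\widehat g-\bar g|$ over them therefore has expectation at most $CW\{\log(2d)/\nu\}^{1/2}\le C\nu^{-1/3}$. As $\mathsf Ee^{|F|^2/4}<\infty$, (A.4) gives $\mathsf E\max|\widehat g-g|\le C\delta_n$. Since $\mathsf E(Y\mid U)=\mathsf E(g\mid U)$, conditional Jensen's inequality gives

$$\mathsf E\max|\widehat g(U)-\mathsf E(Y\mid U)|\le C\delta_n .$$

The conditional means are bounded by $M$, so (i) follows.

Part (ii) uses the thresholding argument of Bickel and Levina (2008). With probability tending to one, all the errors in (i) are at most $\rho/2$. An entry with $|\sigma_{ij}^0|\le\rho/2$ is then set to zero, and any other entry has error at most $3\rho/2$. In both cases the error is at most $3|\sigma^0_{ij}|^q\rho^{1-q}$. The operator norm of a symmetric matrix is at most its largest absolute row sum, which gives the rate. The statement for inverses follows from Weyl's inequality and $\widetilde\Sigma^{-1}-\Sigma_0^{-1}=\widetilde\Sigma^{-1}(\Sigma_0-\widetilde\Sigma)\Sigma_0^{-1}$. □

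**PROOF OF THEOREM 4.** With $l_k=(\lambda_{k1},\lambda_{k2})^\top$ we have $\mathsf{Cov}(X\mid U_k)=2I_2+(Z_k^2-1)l_kl_k^\top$. Consider the centred matrix

$$\Xi=\begin{pmatrix}F_2^2-1&-F_1F_2\\-F_1F_2&F_1^2-1\end{pmatrix}.$$

The variable $\mathsf{Tr}(\Xi\,l_kl_k^\top)=(\lambda_{k1}F_2-\lambda_{k2}F_1)^2-|l_k|^2$ is independent of $Z_k$. Thus $\Xi$ is orthogonal to $A_0$ and to every $\mathsf{Cov}(X\mid U_k)$ in the inner product $\mathsf E\,\mathsf{Tr}(\cdot\,\cdot)$. On the other hand, $\mathsf E\,\mathsf{Tr}(\Xi ff^\top)=-2$ and $\mathsf E\|\Xi\|_F^2=6$. The Cauchy–Schwarz inequality gives the bound $4/6$. □

**PROOF OF THEOREM 5.** Let $B=\{|\lambda|\le\bar\lambda\}$, with uniform law $\pi$. For every $h$, $\Phi$ is a polynomial of degree at most $2J$. The inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_B|\Phi|\le\{4r/\pi(S)\}^{2J}\sup_S|\Phi|\quad\text{for measurable }S\subset B .$$

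Taking $S=\{|\Phi|\le2\int|\Phi|\,d\pi\}$ gives $\sup_B|\Phi|\le2(8r)^{2J}\int|\Phi|\,d\pi$.

The one-variable case of (B.1) below, applied on lines through zero, bounds each $|H_jG_j|$ on the unit sphere by $C^J\sup_B|\Phi|$. Every entry of a symmetric tensor is bounded by the supremum of its form on the unit sphere (Banach, 1938). Hence $[H_jG_j]\le r^jC^J\sup_B|\Phi|$. By (B.2),

$$|\langle h,g\rangle|\le(Cr^3)^J\int|\Phi|\,d\pi\quad\text{for all }h.$$

The Hahn–Banach theorem in $L^1(\pi)$ now gives a function $w$ with $|w|\le(Cr^3)^J$ and $g=\int w(\lambda)P_\lambda g\,d\pi(\lambda)$. Put $b_k=w(\lambda_k)/p$. Then $\sum_kb_kP_kg$ is an average of i.i.d. elements of $L^2(F)$ with mean $g$. Its mean squared error is at most $(Cr^3)^{2J}\|g\|^2/p$, and (A.1) finishes the proof. □

**PROOF OF THEOREM 6.** (i) Fix a unit vector $\theta$ and put $S=\theta^\top F$. For $\lambda=a\theta/(1+a^2)^{1/2}$, the variable $Z_\lambda$ is a multiple of $V=aS+e$. By Bayes' formula,

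$$\mathsf E(g\mid V=u)=\gamma(au,a^2),\qquad\gamma(t,w)=\frac{\mathsf E[g\,e^{tS-wS^2/2}]}{\mathsf E[e^{tS-wS^2/2}]} .$$

This regression is bounded and continuous in $(a\theta,u)$, so $\Phi$ is continuous. Suppose that $\sum_k\Phi(\lambda_k)^2<\infty$. Then $\Phi$ vanishes near zero. By Lemma 2, it suffices to show that $h=0$.

Write $\gamma_j=\partial_t^j\gamma$. We first claim that

$$|\gamma_j(au,a^2)|\le C_j(1+|u|)^{2j},\qquad0<a\le1.\tag{A.5}$$

The quantity $\gamma_j(au,a^2)$ is the joint cumulant of $g$ and $j$ copies of $S$, given $V=u$. Its modulus is therefore at most $C_j\mathsf E(|S|^j\mid V=u)$.

- If $|au|\le1$, this moment is at most $\mathsf E[|S|^je^{|S|}]/\mathsf E[e^{-|S|-S^2/2}]$.
- If $|au|>1$, then $|S|\le|u|(|u|+|u-aS|)$. Jensen's inequality gives $\mathsf Ee^{-(u-aS)^2/2}\ge e^{-u^2-\mathsf ES^2}$, so $\mathsf P(|u-aS|>y\mid V=u)\le e^{-y^2/2+u^2+\mathsf ES^2}$. Hence $\mathsf E(|u-aS|^j\mid V=u)\le C_j(1+|u|)^j$.

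This proves (A.5).

We have $P_\lambda g=\chi_a(S)$, where $\chi_a(x)=\mathsf E\,\gamma(a(ax+e),a^2)$. By (A.5), the function

$$a^{-2j}\chi_a^{(j)}(x)=\mathsf E\,\gamma_j(a(ax+e),a^2)$$

is bounded by $C_j(1+|x|)^{2j}$ and tends to $\gamma_j(0,0)$ as $a\to0$.

Suppose that $h$ is orthogonal to all polynomials of degree less than $j$, as it is for $j=1$. For small $a$, Taylor's formula gives

$$0=a^{-2j}\Phi(\lambda)=\mathsf E\Big[hS^j\int_0^1\frac{(1-y)^{j-1}}{(j-1)!}\,a^{-2j}\chi_a^{(j)}(yS)\,dy\Big].$$

Letting $a\to0$ and using dominated convergence, we obtain

$$\mathsf E[h(\theta^\top F)^j]\cdot\nabla^j\Gamma(0)[\theta,\dots,\theta]=0\quad\text{for every unit }\theta .$$

Both factors are forms in $\theta$ and the second is nonzero. The first is therefore zero, so $h$ is orthogonal to all monomials of degree $j$. By induction $h$ is orthogonal to all polynomials. These are dense in $L^2(\Pi)$ because $\Pi$ has exponential moments, so $h=0$.

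(ii) We may assume that $g$ is not almost surely constant. Under the tilt $t$, the tensors in (i) become $\nabla^j\Gamma(t)$. The function $\Gamma$ is real analytic and bounded on $\mathbb R^r$. If some $\nabla^j\Gamma$ vanished on a set of positive measure, $\Gamma$ would be a bounded polynomial and hence constant. Uniqueness of Laplace transforms would then make $g$ constant. So (i) applies outside a countable union of null sets. □

## Appendix B: Proofs of the technical lemmas

**PROOF OF LEMMA 1.** The identity holds because each $\xi_k$ is orthogonal to $L^2(F)$. Conditionally on $F$, expand $b_k\xi_k=\sum_{j\ge1}v_{jk}\eta_j(e_k)$. The conditional variance of the sum is $\sum_jv_j^\top R^{\circ j}v_j$, where $R^{\circ j}$ is the $j$-th Hadamard power of the correlation matrix of $e$. By Schur's theorem its eigenvalues lie in $[1/\kappa,\kappa]$; compare Guo and Zhang (2022). Taking expectations gives the two bounds. Finally, $\|m_k-P_kg\|\le\|g\|$ gives (A.1). □

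**PROOF OF LEMMA 2.** Let $L^2_0(F)$ be the centred functions and let $\iota_k$ be the unit vectors of $\ell_2$. In $L_0^2(F)\oplus\ell_2$ consider the vectors $(\mathsf E(a_k\mid F),\iota_k)$. If $(h,v)$ is orthogonal to all of them, then $\langle h,a_k\rangle=-v_k$ is square-summable, so $\langle h,g\rangle=0$. Hence $(g,0)$ lies in their closed span. There are thus finitely supported $b$ for which both $\|g-\sum_kb_k\mathsf E(a_k\mid F)\|$ and $|b|$ are arbitrarily small. Lemma 1 concludes. □

**PROOF OF LEMMA 3.** Put $\eta_\alpha(x)=\prod_i\eta_{\alpha_i}(x_i)$. Comparing powers of $t$ in

$$\mathsf E(e^{tZ_\lambda-t^2/2}\mid F)=e^{t\lambda^\top F-t^2|\lambda|^2/2}$$

gives

$$\mathsf E\{\eta_j(Z_\lambda)\mid F\}=\sum_{|\alpha|=j}(j!/\alpha!)^{1/2}\lambda^\alpha\eta_\alpha(F).$$

The multinomial theorem proves (i). It also follows that $G_j(\lambda)=\sum_{|\alpha|=j}(j!/\alpha!)^{1/2}\langle g,\eta_\alpha\rangle\lambda^\alpha$. This and the Cauchy–Schwarz inequality give (ii). Expanding $m_\lambda$ in the basis $\eta_j(Z_\lambda)$ gives (iii), with locally uniform convergence by (ii).

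For (iv), Mehler's formula reads

$$\sum_\alpha t^{|\alpha|}\eta_\alpha(x)^2=(1-t^2)^{-r/2}\exp\{t|x|^2/(1+t)\}.$$

Taking $t=L/(L+1)$ yields $\sum_{|\alpha|\le L}\eta_\alpha(x)^2\le e(L+1)^{r/2}e^{|x|^2/2}$. The Cauchy–Schwarz inequality concludes. □

**PROOF OF LEMMA 4.** We use two polynomial inequalities. First, for a nondegenerate real cube $D$ and a polynomial $R=\sum_\alpha c_\alpha\lambda^\alpha$ of degree at most $l$,

$$\Big(\sum_\alpha c_\alpha^2\Big)^{1/2}\le C_D^{\,l}\sup_D|R|.\tag{B.1}$$

Indeed, Bernstein's lemma on polynomial growth (Ransford, 1995), applied in each variable, bounds $|R|$ on the unit torus by the right side. Parseval's identity then gives (B.1). The Bombieri norm of each homogeneous part of $R$ is at most the left side.

Second, forms $R,R'$ of degrees $l,l'$ satisfy $[RR']\ge\binom{l+l'}{l}^{-1/2}[R][R']$ (Beauzamy *et al*, 1990). By Lemma 3(ii),

$$\|h^{(j)}\|\,\|g^{(j)}\|\le2^j[H_jG_j].\tag{B.2}$$

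Put $\epsilon=\sup_B|\Phi|$. If $g$ has degree at most $J$, apply (B.1) to $\Phi$ on a cube inside $B$. With (B.2) this gives $|\langle h,g\rangle|\le J2^JC^{2J}\epsilon$, as required.

In general, normalise $\|g\|=1$, so that $\epsilon\le1$. Let $B'$ be the ball concentric with $B$ of radius $\beta/2$, and put $a=(1-\beta/2)^2$. For $\mu\in B'$ consider

$$f(w)=\sum_jH_j(\mu)G_j(\mu)w^j .$$

It is holomorphic and bounded by one on the disc $|w|<\bar\lambda^{-2}$. For $w\in[a,1]$ we have $w^{1/2}\mu\in B$, so $|f(w)|=|\Phi(w^{1/2}\mu)|\le\epsilon$.

Let $\omega\in(0,1)$ be the minimum, over the circle $|w|=a/2$, of the harmonic measure of $[a,1]$ in the disc slit along that interval. The two-constants theorem (Ransford, 1995) gives $|f|\le\epsilon^\omega$ on this circle. By Cauchy's estimate, $\sup_{B'}|H_jG_j|\le(2/a)^j\epsilon^\omega$. Using (B.1) on a cube inside $B'$ and then (B.2), we obtain

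$$|\langle h,g\rangle|\le T_J(g)+\sum_{j\le J}\|h^{(j)}\|\,\|g^{(j)}\|\le T_J(g)+C^J\epsilon^\omega .$$

Either $C^J\epsilon^\omega\le e^{-J}$, or $\epsilon^{\omega-1}\le(eC)^{J(1-\omega)/\omega}$. In the second case $C^J\epsilon^\omega\le A_1^J\epsilon$ for a suitable $A_1$. □

**PROOF OF LEMMA 5.** Write $\mathsf E_n$ for sample averages, $\ell=\log(dpn)$ and $\tau=\nu^{-1/8}$. Assumption 3(ii) gives $\mathsf E(|Y|\mid Z_k)\le M$.

*Concentration.* For a sum $S_n$ of $n\ge4$ centred variables bounded by $L$ and mixing as in Assumption 3(i), Theorem 1 of Merlevède, Peligrad and Rio (2009) gives

$$\mathsf P(|S_n|\ge x)\le2\exp\Big\{-\frac{cx^2}{nL^2+Lx\log n\log\log n}\Big\}.$$

Truncate every response at a large multiple of $\ell$. By Assumption 3(ii), with probability tending to one this changes no observation, and it changes expectations by $O(1/n)$. Apply the inequality with $L=C\ell$ and $x=C'\ell^{3/2}n^{1/2}$, where $C'$ is large. Note that $\ell^{3/2}n^{-1/2}\le\tau$. A union bound shows that, with probability tending to one, $|(\mathsf E_n-\mathsf E)V|\le C\tau$ for all the variables

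$$V=m_k,\quad m_km_l,\quad Y,\quad Ym_k,\quad1\{Z_k\in I\},\quad Y^\pm1\{Z_k\in I\}.$$

Here $Y^\pm$ are the positive and negative parts, and $I$ ranges over all intervals. To cover all intervals, first take half-lines ending at the population quantiles of orders $1/n,2/n,\dots$, and then use monotonicity. We work on this event.

*Stage 1.* The bins are intervals for $Z_k$, with empirical and population masses $1/K+O(\tau)$, and $K\tau\to0$. On a bin $I$ it follows that

$$|\widehat m_k-m_k|\le\mathrm{osc}_I(m_k)+CK\tau,$$

where $\mathrm{osc}_I$ denotes oscillation on $I$. Given $Z_k=z$, $F$ has law $\mathsf N(\lambda_kz,I_r-\lambda_k\lambda_k^\top)$. This law is Lipschitz in $z$ in total variation, uniformly in $k$, so $m_k$ is Lipschitz in $z$. The interior bins lie in $|z|\le C(\log K)^{1/2}$, and $|m_k|\le M$ on the two outer bins. Thus $\sum_I\mathrm{osc}_I(m_k)\le C(\log K)^{1/2}$, and

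$$(\mathsf E+\mathsf E_n)\big[(1+|Y|)\,|\widehat m_k-m_k|\big]\le C\{K\tau+(\log K)^{1/2}/K\}\le C\nu^{-1/17}.$$

*Stage 2.* For weights in (2.3), put $a_b=b_0+\sum_kb_km_k$ and $\widehat a_b=b_0+\sum_kb_k\widehat m_k$. Both are bounded by $3MW$. By the two preceding steps, uniformly over (2.3), each of

$$\mathsf E_n(\widehat a_b^2-2Y\widehat a_b)\qquad\text{and}\qquad\mathsf E(\widehat a_b^2-2Y\widehat a_b)=\|\widehat a_b-g\|^2-\|g\|^2$$

differs from $\|a_b-g\|^2-\|g\|^2$ by at most $CW^2\nu^{-1/17}\le C\nu^{-1/60}$. The estimated weights minimise the first expression, which proves the lemma. □
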